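# Collective localization in neural receptive fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks trained to discriminate non-Gaussian signals by their correlation length develop localized receptive fields. The existing explanation is derived for one neuron and carried over to populations by simulation. We ask whether a population localizes for the same reason as a single neuron, and prove that it does not. In a wide, optimally trained committee of ReLU neurons, every neuron asymptotically maximizes the ratio of its mean absolute responses to the two classes. This gives a necessary and sufficient condition for optimality to force localization, which holds for any two distinct Ising chains. It disagrees with the single-neuron picture in both directions: either model can localize on a task where the other does not. When one class is a sufficiently cold Ising chain, we solve the committee exactly, at finite width and without regularization. Near the optimum, gradient flow confines every receptive field to at most three adjacent pixels in finite time. With as many neurons as pixels, every global minimizer of the fully connected network is a convolution that computes the total variation of its input.

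## 1 Introduction

Neurons in early sensory areas respond to small regions of their input, and they do so in large populations that cover the input with similar filters [HW59]. Sparse coding and independent component analysis reproduce such filters by optimizing an explicit efficiency criterion [OF96, BS97].

Localization also appears without such a criterion. Ingrosso and Goldt [IG22] observed that fully connected networks trained on a lengthscale discrimination task learn localized filters that tile the input. Lufkin, Saxe and Grant [LSG24] derived effective early-time dynamics for one ReLU neuron on this task and attributed localization to negative excess kurtosis of the marginals. Their simulations led them to suggest that interactions between neurons matter little.

Less is known analytically about populations. Harsh et al. [HTCM20] study approximate equations for the interacting hidden units of a restricted Boltzmann machine trained on Ising data. At infinite width, convexity shows that the optimal loss can be reached by translation-invariant distributions of neurons [MF24], but this does not determine the shape of the filters. Networks trained on Ising configurations have been seen numerically to detect domain walls and estimate the energy [SW18]. We know of no previous determination of the optimal many-neuron network for an Ising lengthscale task.

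In this work, we compare the neuron of [LSG24] with a sum of many such neurons. One neuron has to fit a constant label with a fluctuating response, so it favors projections of nearly constant magnitude. A population averages these fluctuations away. What remains is a pressure on each neuron to be quiet on the class labeled zero, whose higher-order statistics a single neuron cannot see. We prove that this change can reverse the outcome, and that it can produce exact locality, weight sharing and tiling.

## 2 Modeling approach

We use the setting of [IG22, LSG24] and work throughout with the exact population loss.

### 2.1 Architecture and learning algorithm

Inputs $X\in\mathbb R^N$ are indexed by a ring, and the label $Y$ is uniform on $\{0,1\}$. We call class 1 the *target* and class 0 the *background*. We write $\mathbb E_y$ and $\Sigma_y$ for the expectation and covariance in class $y$.

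> **Model** (*committee of $K$ neurons*).
> $$f(x)=\sum_{k=1}^K\operatorname{ReLU}\langle w_k,x\rangle,\qquad \mathcal L=\mathbb E\,(Y-f(X))^2 .$$

This is a soft committee machine [SS95] without biases, and $K=1$ is the single neuron of [LSG24]. Training is by gradient flow, defined at the kink of the ReLU in Appendix A. Every local minimizer is a steady state of this flow.

A neuron is *active* if $w_k\ne0$. As in [IG22, LSG24], we measure localization by $\operatorname{IPR}(w)=\|w\|_4^4/\|w\|^4$, where $\|\cdot\|$ is the Euclidean norm.

### 2.2 Stimulus properties

The general criterion of Section 3.2 requires the following of each class.

> **Stimulus properties 1–3.**
>
> **(P1)** *Symmetry.* The law of $X$ is invariant under the circular shift $S$ and under $X\mapsto-X$.
>
> **(P2)** *Moments.* $\mathbb E\langle w,X\rangle^2\ge\Lambda^{-1}\|w\|^2$ and $\mathbb E\langle w,X\rangle^4\le\Lambda^2\|w\|^4$, with $\Lambda$ independent of $N$.
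>
> **(P3)** *Weak dependence.* There is a stationary ergodic process $\tilde X$ on $\mathbb Z$ whose first $N-\lceil\sqrt N\rceil$ coordinates are within total variation distance $o(1)$ of those of $X$. The standardized sum $\langle w,\tilde X\rangle$ is asymptotically normal along any sequence of finitely supported filters with $\operatorname{IPR}(w)\to0$.

### 2.3 Data models

**Ising$(J)$.** A configuration $x\in\{\pm1\}^N$ has probability proportional to $\exp(J\sum_ix_ix_{i+1})$, where $J\ge0$. Larger $J$ means a longer lengthscale. Appendix B.3 verifies (P1)–(P3).

**Copula.** Here $X_i=\psi(Z_i)$. The vector $Z$ is a centered stationary Gaussian with unit variances and covariance eigenvalues bounded above and away from zero, uniformly in $N$. The function $\psi$ is odd, $C^1$ and strictly increasing, with $\mathbb E\psi'(Z_1)^2<\infty$. This includes Gaussian data and, at any fixed lengthscale, the periodic models $\texttt{NLGP}(g)$ and $\texttt{Kur}(k)$, $k>2$, used in [LSG24].

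**Blur.** The target has the law of $\sum_ja_jS^jX$, where $X$ is drawn from the background and $a\ge0$ is a fixed, finitely supported kernel.

## 3 Theoretical results

We first reduce the committee to a problem about one filter, and then study that problem in three cases. Proofs are in Appendix B.

### 3.1 An exact decomposition of the committee loss

Let $h_y(w)=\mathbb E_y|\langle w,X\rangle|$. Define the *contrast* of a filter, its maximum, and the corresponding maximum for Gaussian classes with the same covariances:
$$R(w)=\frac{h_1(w)}{h_0(w)},\qquad R_N=\max_{w\neq0}R(w),\qquad \Gamma_N=\max_{w\neq0}\sqrt{\frac{w^\top\Sigma_1w}{w^\top\Sigma_0w}} .$$

**Lemma 1.** *Assume (P1). For any number $R>0$, put $\beta=1/(1+R^2)$ and $D=Rh_0-h_1$. Then*
$$2\mathcal L=\beta+\beta\sum_{k=1}^KD(w_k)+\mathbb E_0(f-\beta R)^2+\mathbb E_1(f-\beta R^2)^2. \tag{1}$$

For $R=R_N$, every term is nonnegative. The last two terms can be made small by averaging over many neurons. The remaining sum charges each neuron separately for falling short of maximal contrast.

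Maximizing contrast means minimizing mean absolute activity on the background at a fixed response to the target. A sparsity criterion of the kind imposed in sparse coding is therefore already present in the unregularized loss. The same ratio was proposed as a robust objective for EEG filters in [WTZ12].

### 3.2 A necessary and sufficient condition for collective localization

Let $K,N\to\infty$ at any relative rate. Call a sequence of committees *near-optimal* if $\mathcal L-\min\mathcal L\to0$.

**Theorem 2.** *Assume (P1)–(P3). Then $R_N\to R_*$ and $\Gamma_N\to\Gamma_*$, with $R_*\ge\Gamma_*$, and the following hold.*

*(a) The minimal loss tends to $1/(2+2R_*^2)$. In near-optimal steady states, the contrasts of the active neurons tend uniformly to $R_*$.*

*(b) If $R_*>\Gamma_*$, there is $c>0$ such that, in every near-optimal sequence, the neurons with $\operatorname{IPR}<c$ carry a vanishing fraction of $\sum_k\|w_k\|$. In near-optimal steady states, eventually every active neuron has $\operatorname{IPR}\ge c$.*

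*(c) If $R_*=\Gamma_*$, there is a near-optimal sequence in which the largest IPR of an active neuron tends to zero.*

Thus optimality forces localization exactly when some filter beats the Gaussian contrast. This is a property of the pair of classes.

### 3.3 Case study: Ising committees always localize

**Theorem 3.** *If the classes are Ising$(J_0)$ and Ising$(J_1)$ with $J_0\ne J_1$, then $R_*>\Gamma_*=e^{|J_1-J_0|}$. Hence every active neuron of a large optimal committee is localized.*

This includes the couplings $(J_0,J_1)=(0.3,0.7)$ of [LSG24]. The binary marginals alone do not explain it, since a single pixel has contrast $1<\Gamma_*$.

### 3.4 Case study: A cold background produces an exact convolution

Let $d_i=e_{i+1}-e_i$ be the edge detector on bond $i$. Define
$$\mathcal M=\begin{cases}\{s\,d_i:\ i\in\mathbb Z_N,\ s\in\mathbb R\}&\text{for a copula target},\\ \{s\,d_i+t\,d_{i+1}:\ i\in\mathbb Z_N,\ st\le0\}&\text{for an Ising target}.\end{cases}$$
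The second family interpolates between the edge detector $(-1,1)$ and the center-surround filter $(-1,2,-1)$.

**Theorem 4.** *Fix an Ising or copula target. There is $J^*$ such that, for each background Ising$(J_0)$ with $J_0\ge J^*$, there are $\delta>0$ and $n_0$ for which the following hold whenever $K,N\ge n_0$.*

*(a) **Locality.** If a gradient flow trajectory has $\mathcal L\le\min\mathcal L+\delta$ at time $t_0$, then $w_k(t)\in\mathcal M$ for all $k$ and all $t\ge t_0+1$. In particular, every neuron of a global minimizer lies in $\mathcal M$.*

*(b) **Tiling.** If $K\ge N$, every global minimizer satisfies*
$$f(x)=c\sum_{i=1}^N|x_{i+1}-x_i|$$
*on the support of the data, for some $c>0$.*

*(c) **Weight sharing.** If $K=N$, the receptive fields of every global minimizer form a set invariant under $S^2$. For a copula target, they are the $N$ translates of one edge detector.*

The tolerance $\delta$ is independent of $K$ and $N$, and the weights outside each receptive field are exactly zero. For an Ising target, $f$ is an affine function of the log-likelihood ratio, so thresholding it gives the Bayes classifier. For copula targets, the filters are the same for either sign of the excess kurtosis.

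Here the long-lengthscale class has label 0. Equivalently, one keeps the labels of [LSG24] and uses the inhibitory readout $1-f$.

The proof uses the sparsity of domain walls in a cold chain, which makes $h_0$ resemble an $\ell_1$ norm with corners at the edge detectors. The same geometry underlies exact dictionary recovery [SWW12], and the passage from sharp minima to finite-time convergence is classical in optimization [BF93]. The main work is to prove sharpness against all filters, uniformly in $N$, with dependent inputs.

### 3.5 Case study: Blur gives no advantage to localization

**Proposition 5.** *For any blur task satisfying (P1)–(P3), $R_*=\Gamma_*=\sum_ja_j$. If also $a_0a_1>0$ and the background has a log-concave density, then the largest IPR of an active neuron tends to zero in every near-optimal sequence of steady states.*

The first statement holds however negative the excess kurtosis is.

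## 4 Comparison with a single neuron

For $K=1$, sign symmetry gives, as in [LSG24],
$$2\mathcal L=1-h_1(w)+\tfrac12w^\top(\Sigma_0+\Sigma_1)w. \tag{2}$$
Optimizing over scale shows that the best direction maximizes
$$Q(w)=\frac{h_1(w)^2}{w^\top(\Sigma_0+\Sigma_1)w}.$$
The background enters only through its covariance. A single neuron can also localize when there is nothing to discriminate. For two identical Ising classes, Cauchy–Schwarz gives $Q\le1/2$, with equality exactly when $|\langle w,x\rangle|$ is constant on the cube, that is, when $w$ occupies one pixel.

### 4.1 Only the committee localizes

Take a Gaussian target with the covariance of Ising$(J_1)$, and an Ising$(J_0)$ background with $J_0>\max(J_1,J^*)$. We follow the argument of [LSG24] for elliptical data. Since $h_1(w)=(2w^\top\Sigma_1w/\pi)^{1/2}$, any nonzero steady state of (2) has $\Sigma_0w\propto\Sigma_1w$. By (6) below, the ratio of eigenvalues at frequency $\omega$ is strictly monotone in $\cos\omega$.

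Every nonzero steady state of the single neuron is therefore a sinusoid. By Theorem 4, every active neuron of a large optimal committee occupies exactly two pixels.

### 4.2 Only the single neuron localizes

Let the background have independent, centered uniform pixels of unit variance. Blur it with $a=(b,1,b)/\sqrt{1+2b^2}$, where $b=0.08$. Both classes have excess kurtosis below $-1$. They satisfy (P1)–(P3), by Lindeberg's theorem and because the Fourier transform of $a$ does not vanish.

Conditioning on the central pixel and applying Jensen's inequality gives
$$Q(e_1)\ge\frac{3}{8(1+2b^2)}>0.370.$$
Along any sequence with $\operatorname{IPR}(w)\to0$, (5) below gives
$$\limsup Q(w)\le\frac2\pi\,\frac{\Gamma_*^2}{1+\Gamma_*^2}<0.364,\qquad \Gamma_*^2=\frac{(1+2b)^2}{1+2b^2}.$$
The optimal single neuron thus has IPR bounded away from zero. By Proposition 5, all active neurons of the optimal committee have vanishing IPR.

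## 5 Conclusions

A single neuron localizes to make its response to the target nearly constant. A wide committee localizes when doing so suppresses its response to the background more than any delocalized filter can. Both mechanisms can act on Ising data, but neither implies the other. In the population, emergent localization and sparse coding are closely related explanations.

Our results concern optimal networks and trajectories that come close to them. We do not prove that a random initialization reaches this region. The threshold $J^*$ is not computed, and outside Theorem 4 we establish localization in the sense of IPR, which does not by itself imply contiguity. The many-neuron simulations of [LSG24] use sigmoid units or a trainable second layer, and we do not analyze those architectures or the effect of biases.

## References

- [BF93] J. Burke and M. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 1993.
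- [Bor74] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- [BS97] A. Bell and T. Sejnowski. The "independent components" of natural scenes are edge filters. *Vision Res.*, 1997.
- [HH80] P. Hall and C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
- [HTCM20] M. Harsh, J. Tubiana, S. Cocco and R. Monasson. "Place-cell" emergence and learning of invariant data with restricted Boltzmann machines. *J. Phys. A*, 2020. arXiv:1912.12942.
- [HW59] D. Hubel and T. Wiesel. Receptive fields of single neurones in the cat's striate cortex. *J. Physiol.*, 1959.
- [IG22] A. Ingrosso and S. Goldt. Data-driven emergence of convolutional structure in neural networks. *PNAS*, 2022. arXiv:2202.00565.
- [LSG24] L. Lufkin, A. Saxe and E. Grant. Nonlinear dynamics of localization in neural receptive fields. *NeurIPS*, 2024. arXiv:2501.17284.
- [MF24] J. Maass and J. Fontbona. Symmetries in overparametrized neural networks: a mean-field view. *NeurIPS*, 2024. arXiv:2405.19995.
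- [OF96] B. Olshausen and D. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature*, 1996.
- [SS95] D. Saad and S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.
- [SW18] P. Suchsland and S. Wessel. Parameter diagnostics of phases and phase transition learning by neural networks. *Phys. Rev. B*, 2018. arXiv:1802.09876.
- [SWW12] D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
- [Wei99] M. Weinstein. Excitation thresholds for nonlinear localized modes on lattices. *Nonlinearity*, 1999.
- [WTZ12] H. Wang, Q. Tang and W. Zheng. L1-norm-based common spatial patterns. *IEEE Trans. Biomed. Eng.*, 2012.

## A Definitions and notation

### A.1 Gradient flow

A *gate* for $w_k$ is a measurable function $\gamma_k(x)\in[0,1]$ that equals $\mathbb 1\{\langle w_k,x\rangle>0\}$ whenever $\langle w_k,x\rangle\ne0$. Put
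$$G_k=\mathbb E_1[(f-1)\gamma_kX]+\mathbb E_0[f\gamma_kX].$$
A gradient flow trajectory is an absolutely continuous path such that, for almost every $t$, $\dot w_k=-G_k$ for some choice of gates. A steady state is a constant trajectory.

For each $x$, $\langle\dot w_k,x\rangle=0$ at almost every time at which $\langle w_k,x\rangle=0$. By Fubini's theorem, the chain rule therefore holds at almost every time, with any gates. In particular, $\dot{\mathcal L}=-\sum_k\|G_k\|^2\le0$.

Minimizers exist because $h_0$ is a norm and $2\mathcal L\ge(\frac12\sum_kh_0(w_k))^2$. To see that local minimizers are steady states, note that the possible values of $G_k$ form a compact convex set. If it omits zero, some $v$ has $\langle G_k,v\rangle>0$ for all gates. The one-sided derivative of $\mathcal L$ as $w_k$ moves along $-v$ is $-\langle G_k,v\rangle<0$, for the gate equal to $\mathbb 1\{\langle v,x\rangle<0\}$ at the kink.

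### A.2 Standard tools

- **Hölder's inequality:** $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$.
- **Rosenthal's inequality** [HH80, Theorem 2.12]: martingale differences $M_i$ with deterministic conditional variances $v_i$ satisfy $\mathbb E(\sum M_i)^4\le C[(\sum v_i)^2+\sum\mathbb EM_i^4]$, with $C$ absolute.
- **Martingale central limit theorem** [HH80, Corollary 3.1]: if also $\sum v_i=1$ and $\max_i\|M_i\|_\infty\to0$, then $\sum M_i$ is asymptotically standard normal.
- **Gaussian Poincaré inequality:** $\operatorname{Var}F(Z)\le\lambda_{\max}(\operatorname{Cov}Z)\,\mathbb E\|\nabla F(Z)\|^2$ for locally Lipschitz $F$.
- **Log-concave probability measures** have convex support, and the class is closed under linear images and weak limits [Bor74].

For unit vectors, $\|w\|_\infty^4\le\operatorname{IPR}(w)\le\|w\|_\infty^2$.

## B Proofs of theoretical results

### B.1 Proof of Lemma 1

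We have $2\mathcal L=\mathbb E_1(1-f)^2+\mathbb E_0f^2$. Substitute $1-f=\beta-(f-\beta R^2)$ in the first term and $f=\beta R+(f-\beta R)$ in the second. The constant terms sum to $\beta$, and the cross terms sum to $2\beta(R\,\mathbb E_0f-\mathbb E_1f)$. Sign symmetry gives $2\mathbb E_yf=\sum_kh_y(w_k)$. ∎

We record a consequence. Suppose that $D\ge0$ and $\Sigma_0,\Sigma_1\preceq\Lambda I$, and set
$$\varepsilon^2=2\mathcal L-\beta,\qquad s_k=2\gamma_k-1,\qquad P_k=R\,\mathbb E_0[s_kX]-\mathbb E_1[s_kX].$$
The same substitution in $G_k$, together with $\mathbb E_yX=0$, Cauchy–Schwarz and (1), gives
$$\Big\|G_k-\frac\beta2P_k\Big\|\le\sqrt{2\Lambda}\,\varepsilon,\qquad\langle P_k,w_k\rangle=D(w_k),\qquad\beta\sum_kD(w_k)\le\varepsilon^2. \tag{3}$$

### B.2 Proof of Theorem 2

By (P2) and Hölder's inequality,
$$\Lambda^{-5/2}\|w\|\le h_y(w)\le\Lambda^{1/2}\|w\|. \tag{4}$$
The bounds (P2) pass to $\tilde X$ by Fatou's lemma and uniform integrability.

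**From the ring to the line.** For any unit filter, some arc of $\lceil\sqrt N\rceil$ sites carries squared norm at most $\lceil\sqrt N\rceil/N$. Delete this arc and regard the rest as a filter on $\mathbb Z$. By (P2) and (P3), the mean absolute response and the variance change by $o(1)$ in each class, uniformly in the filter. Conversely, a finitely supported filter fits on every large ring.

Hence $R_N$ and $\Gamma_N$ converge to the corresponding suprema over finitely supported filters on $\mathbb Z$. The same cut and the central limit property in (P3) show that
$$h_y(w)=\sqrt{2w^\top\Sigma_yw/\pi}+o(1)\quad\text{if }\|w\|=1\text{ and }\operatorname{IPR}(w)\to0. \tag{5}$$
The covariances are circulant, so a real Fourier mode attains $\Gamma_N$. Its IPR is at most $2/N$, and (5) gives $R_*\ge\Gamma_*$.

**Part (a).** Lemma 1 with $R=R_N$ gives $2\mathcal L\ge1/(1+R_N^2)$. For the converse, fix a finitely supported $w$ with contrast $r$ on the line. Scale it so that $h_0(w)=2r/(1+r^2)$ there. Set $w_k=S^kw/n$ for $k\le n$, and set the other neurons to zero.

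Let $K,N\to\infty$ and then $n\to\infty$. By the mean ergodic theorem, the output tends in $L^2$ to $r/(1+r^2)$ on the background and to $r^2/(1+r^2)$ on the target. Thus $2\mathcal L\to1/(1+r^2)$, and $r$ can be arbitrarily close to $R_*$.

Near-optimal sequences therefore have $\varepsilon\to0$. At a steady state, (3) gives $D(w_k)\le C\varepsilon\|w_k\|$. By (4), every active neuron has $R(w_k)\ge R_N-C'\varepsilon$.

**Part (b).** By (5), there is $c>0$ such that, for large $N$, $\operatorname{IPR}(w)<c$ implies $R(w)\le(R_*+\Gamma_*)/2$. With (a), this proves the statement about steady states. Such filters also have $D(w)\ge c'\|w\|$, so by (3) their norms sum to $O(\varepsilon^2)$. The sum of all norms stays bounded away from zero, since (1) gives $|\mathbb E_0f-\beta R_N|\le\varepsilon$.

**Part (c).** Cutting the maximizing Fourier modes gives finitely supported filters with arbitrarily small IPR and with contrast arbitrarily close to $\Gamma_*=R_*$. Use them in the construction of (a) and take a diagonal sequence. ∎

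### B.3 Properties of the Ising chain

Put $\rho=\tanh J$ and $q=(1-\rho)/2=1/(1+e^{2J})$. In the open chain $X_1,\dots,X_{N+1}$, the first spin is uniform and the *walls* $\xi_i=\mathbb 1\{X_i\ne X_{i+1}\}$ are independent Bernoulli$(q)$ variables. The ring is this chain conditioned on $X_{N+1}=X_1$, an event of probability $(1+\rho^N)/2$. Ring expectations of nonnegative functions are thus at most twice their open-chain values.

In the open chain, the innovations
$$\zeta_i=X_{i+1}-\rho X_i=-2X_i(\xi_i-q)$$
are martingale differences with conditional variance $4q(1-q)$ and fourth moment at most $16q$.

On the ring, each filter $u$ has unique coefficients $V=V(u)$ with $u_j=V_{j-1}-\rho V_j$. They satisfy
$$\langle u,X\rangle=\sum_iV_i\zeta_i,\qquad 2q\|V\|\le\|u\|\le2\|V\|.$$
The ring correlation at distance $m$ is $(\rho^m+\rho^{N-m})/(1+\rho^N)$, so the covariance eigenvalues are
$$\theta_N\,\frac{1-\rho^2}{|e^{\mathrm i\omega}-\rho|^2}=\frac{\theta_N}{\cosh2J-\sinh2J\cos\omega},\qquad\theta_N=\frac{1-\rho^N}{1+\rho^N}. \tag{6}$$
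This formula and Rosenthal's inequality give, with $C$ absolute,
$$\mathbb E\langle u,X\rangle^2=4\theta_Nq(1-q)\|V\|^2,\qquad\mathbb E\langle u,X\rangle^4\le Cq\|V\|^2\big(q\|V\|^2+\|V\|_\infty^2\big). \tag{7}$$
This proves (P2), and (P1) is immediate.

For (P3), let $\tilde X$ be the stationary Markov chain. Relative to it, the first $n$ ring spins have density $(1+\rho^{N-n+1}x_1x_n)/(1+\rho^N)$. For $w$ supported on positive indices,
$$\langle w,\tilde X\rangle=V_0\tilde X_1+\sum_{i\ge1}V_i\zeta_i,\qquad V_i=\sum_{j>i}\rho^{j-i-1}w_j.$$
Since $|V_i|\le\|w\|_\infty/(2q)$ and the variance is comparable to $\|w\|^2$, the martingale central limit theorem applies.

### B.4 Proof of Theorem 3

By (6), $\Gamma_*=e^{|J_1-J_0|}$. It suffices to find one finitely supported filter on the line with larger contrast. If $J_1<J_0$, the edge detector has contrast
$$\frac{q_1}{q_0}=e^{J_0-J_1}\frac{\cosh J_0}{\cosh J_1}>\Gamma_*.$$

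If $J_1>J_0$, let $w$ consist of $n$ ones, preceded by the ramp $1/\ell,\dots,(\ell-1)/\ell$ and followed by its reverse. A long ramp makes the boundary cost smaller than the quartic gain, as for one-dimensional lattice solitons [Wei99]. Fix $J$, and put $\chi=e^{2J}$ and $m_\ell=\|w\|^2-n$. We claim that
$$\mathbb E|\langle w,\tilde X\rangle|=\sqrt{\frac{2n\chi}\pi}\left[1+\frac1n\left(\frac{m_\ell}2+\frac{3\chi-\chi^{-1}}{24}+E_{\ell,n}\right)\right],\qquad\limsup_{n\to\infty}|E_{\ell,n}|\le\frac{C_J}\ell. \tag{8}$$
The quantity $m_\ell$ does not depend on $J$, while $3\chi-\chi^{-1}$ is strictly increasing in $J$. Taking $\ell$ and then $n$ large in (8) therefore gives contrast above $e^{J_1-J_0}$.

To prove (8), let $\Phi(t)=\mathbb Ee^{\mathrm it\langle w,\tilde X\rangle}$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$ gives
$$\mathbb E|\langle w,\tilde X\rangle|-\sqrt{2n\chi/\pi}=\frac2\pi\int_0^\infty\frac{e^{-n\chi t^2/2}-\Phi(t)}{t^2}\,dt. \tag{9}$$

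**Small $t$.** The transfer matrix of the plateau has trace $2(1-q)\cos t$ and determinant $\rho$. Its leading eigenvalue is
$$\mu(t)=(1-q)\cos t+\sqrt{q^2-(1-q)^2\sin^2t}.$$
Since $\mu'/\mu=-\chi\sin t/\sqrt{1-\chi^2\sin^2t}$, we have
$$\log\mu(t)=-\chi t^2/2+\kappa t^4/24+O(t^6),\qquad\kappa=\chi-3\chi^3.$$
Fix $t_*\in(0,1)$, depending only on $J$, so that on $[-t_*,t_*]$ the eigenvalues are distinct, $0<\mu\le e^{-\chi t^2/4}$, and the second eigenvalue satisfies $\sup|\mu_2|<1$.

On this interval $\Phi=A\mu^n+A_2\mu_2^n$. The analytic functions $A,A_2$ depend on $\ell$ but not on $n$, and they are even by spin-flip symmetry. Also $A(0)=1$ and $A_2(0)=0$. Thus the second term contributes an exponentially small amount to (9).

Write $A(t)=1-bt^2/2+O(t^4)$. Differentiating $\Phi$ twice gives $\operatorname{Var}\langle w,\tilde X\rangle=n\chi+b+o(1)$. On the other hand,
$$0\le\chi\|w\|^2-\operatorname{Var}\langle w,\tilde X\rangle=\frac12\sum_{i,j}\rho^{|i-j|}(w_i-w_j)^2\le\frac2\ell\sum_{m\ge1}m^2\rho^m.$$
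Hence $b=\chi m_\ell+O(1/\ell)$. Substituting $t=s/\sqrt n$ and using the dominating function $C_{J,\ell}(1+s^2)e^{-\chi s^2/4}$, we obtain
$$\sqrt n\int_0^{t_*}\frac{e^{-n\chi t^2/2}-\Phi(t)}{t^2}dt\longrightarrow\int_0^\infty e^{-\chi s^2/2}\Big(\frac b2-\frac{\kappa s^2}{24}\Big)ds=\sqrt{\frac\pi{2\chi}}\Big(\frac b2-\frac\kappa{24\chi}\Big).$$
This supplies the explicit terms of (8).

**Large $t$.** Given the spins of one parity, the others are independent, with means of modulus at most $\tanh2J$. A spin of mean $m$ has $|\mathbb Ee^{\mathrm i\theta X_i}|^2=1-(1-m^2)\sin^2\theta$. Taking the geometric mean of the bounds from the two parities gives, for some $c=c(J)>0$,
$$|\Phi(t)|\le e^{-cn\sin^2t}F_\ell(t),\qquad F_\ell(t)=\exp\Big(-c\sum_{i=0}^{\ell-1}\sin^2(ti/\ell)\Big).$$
The function $\sqrt n\,e^{-cn\sin^2t}$ has bounded integral over each period and concentrates at multiples of $\pi$. Moreover, $F_\ell(\pi j)=e^{-c\ell/2}$ unless $\ell$ divides $j$. Therefore
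$$\limsup_n\sqrt n\int_{t_*}^\infty\frac{|\Phi(t)|}{t^2}dt\le C_J\sum_{j\ge1}\frac{F_\ell(\pi j)}{j^2}=O(\ell^{-2}).$$
The Gaussian term in (9) is exponentially small on this range. This proves (8). ∎

### B.5 Sharp optimality of the edge detectors

In this subsection, constants $c,C,\eta>0$ depend only on the target. Write $\Delta_i=X_{i+1}-X_i$ and $g_y=h_y/h_y(d_1)$.

Call two signed detectors on distinct bonds *compatible* if the target is Ising, the bonds are adjacent, and the signs are opposite. Binary inputs satisfy $\Delta_i\Delta_{i+1}\le0$, so compatible detectors never respond with opposite signs. Consequently, for $z\in\mathcal M$, both $g_0(z)$ and $g_1(z)$ equal the sum of the absolute coefficients of $z$.

The target has bounded covariance eigenvalues, by (6) or the Poincaré inequality. It also satisfies
$$h_1(d_1)\ge c,\qquad g_1(u)\le C\|u\|,\qquad g_1(a+b)\le2-\eta\ \text{ for incompatible }a,b, \tag{10}$$
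with $\eta\le1$. To see this, note that $|U|+|U'|-|U+U'|=2\min(|U|,|U'|)\mathbb 1\{UU'<0\}$. It suffices that incompatible detectors respond with opposite signs, and with magnitudes at least $c$, with probability at least $c$. This event involves at most four sites.

- For an Ising target, a suitable spin pattern exists. Given all other spins, each spin takes either value with probability at least $1/(1+e^{4J_1})$.
- For a copula target, the corresponding coordinates of $Z$ have a density uniformly bounded below on a fixed cube, and $\psi$ is continuous and strictly increasing.

**Lemma 6.** *Let $J_0$ be sufficiently large, let $N$ be sufficiently large given $J_0$, and put $R=R(d_1)$. For every $w\in\mathbb R^N$ there is $z\in\mathcal M$ with*
$$R\,\big(h_0(w)-h_0(z)\big)-h_1(w-z)\ge c\,\|w-z\|. \tag{11}$$

*Proof.* Use the notation of B.3 for the background, and take $N$ with $\rho^{N-1}\le1/3$. A wall has probability $q(1-\rho^{N-1})/(1+\rho^N)$, so $q\le h_0(d_1)\le2q$. By (7), $\mathbb E_0\langle u,X\rangle^2\ge q\|V(u)\|^2$. Hölder's inequality and (7) then give, for every $u$,
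$$\|V(u)\|^2\le Cg_0(u)\big(\|V(u)\|_\infty+\sqrt q\,\|V(u)\|\big),\qquad\text{and hence}\quad\|u\|\le2\|V(u)\|\le Cg_0(u). \tag{12}$$

**Step 1: Separate a few detectors from a diffuse remainder.** Let $w^0\in\mathcal M$ minimize $g_0(w-w^0)$. Put
$$V=V(w-w^0),\qquad\nu=\|V\|,\qquad\tau=q^{1/8}.$$
If $\nu=0$, take $z=w$. Otherwise, let $B$ consist of the bonds of $w^0$ and those with $|V_i|>\tau\nu$. Then $|B|\le3\tau^{-2}$ and $\sum_{i\in B}|V_i|\le2\nu/\tau$. Write $w=p+r$, where
$$p=w^0+\sum_{i\in B}V_id_i=:\sum_{i\in B}W_id_i.$$
Since $\Delta_i=\zeta_i-2qX_i$, we have $V(d_i)=e_i-2qV(e_i)$. Since $\mathbb E_0X_i^2=1$, we have $\|V(e_i)\|\le q^{-1/2}$. Thus $\|V(r)-V\mathbb 1_{B^c}\|\le4\tau^3\nu$, and
$$\|V(r)\|\le5\nu,\qquad\|V(r)\|_\infty\le5\tau\nu,\qquad|V(r)_i|\le4\tau^3\nu\quad(i\in B). \tag{13}$$

**Step 2: The remainder contributes little on the target.** By (12) and (13), $\|V(r)\|^2\le C\tau\nu\,g_0(r)$. With (10), this gives
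$$g_1(r)\le C\sqrt\tau\,\big(g_0(r)+\nu\big). \tag{14}$$

**Step 3: The two parts nearly add on the background.** In the open chain conditioned on $\xi_i=1$, the innovations $\zeta_j$ with $j\ne i$ remain orthogonal, with second moment at most $4q$. Also $|\zeta_i|\le2$. For $i\in B$, comparison with the open chain and (13) give
$$\mathbb E_0\big[|\langle r,X\rangle|\,\xi_i\big]\le2q\big(2|V(r)_i|+2\sqrt q\,\|V(r)\|\big)\le Cq\tau^3\nu.$$
The response $\langle p,X\rangle$ vanishes unless $B$ contains a wall. Therefore
$$|\langle w,X\rangle|\ge|\langle p,X\rangle|+|\langle r,X\rangle|-2|\langle r,X\rangle|\sum_{i\in B}\xi_i.$$
Taking expectations yields
$$g_0(w)\ge g_0(p)+g_0(r)-C\tau\nu. \tag{15}$$

**Step 4: Pair off incompatible detectors.** Start from the coefficients $W$. While two nonzero coefficients represent incompatible signed detectors, reduce both magnitudes by the smaller one. Each step removes a bond, and the pairwise compatible detectors left at the end form an element $z\in\mathcal M$. This gives incompatible pairs $a_l,b_l$ and numbers $t_l>0$ with
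$$p=z+\sum_lt_l(a_l+b_l),\qquad\|W\|_1=g_0(z)+2T,\qquad T=\sum_lt_l.$$

For any real numbers $y_i$,
$$\sum_i|y_i|-\Big|\sum_iy_i\Big|\le2\sum_{i<j}\min(|y_i|,|y_j|)\,\mathbb 1\{y_iy_j<0\}.$$
Apply this with $y_i=W_i\Delta_i$. If $z$ uses two bonds, that pair contributes nothing. Every other pair contains a bond not used by $z$, and $\sum|W_i|\le2T$ over those bonds. Two given bonds both carry walls with probability at most $2q^2$. Hence
$$g_0(p)\ge\|W\|_1-16q|B|T\ge g_0(z)+(2-C\tau)T. \tag{16}$$

**Step 5: Combine the estimates.** Put $v=w-z$. By (10) and the triangle inequality,
$$g_1(v)\le(2-\eta)T+g_1(r),\qquad g_0(v)\le2T+g_0(r).$$
By (12) and the choice of $w^0$, $\nu\le Cg_0(w-w^0)\le Cg_0(v)$. Now (14)–(16) give
$$\begin{aligned}g_0(w)-g_0(z)-g_1(v)&\ge(\eta-C\tau)T+(1-C\sqrt\tau)g_0(r)-C\sqrt\tau\,\nu\\&\ge\Big(\frac\eta2-C\sqrt\tau\Big)\big(2T+g_0(r)\big).\end{aligned}$$
For large $J_0$, this is at least $\eta g_0(v)/4$. Multiply by $h_1(d_1)\ge c$ and use (12). ∎

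### B.6 Proof of Theorem 4

Take $R=R(d_1)$ in Lemma 1, and let $c_0$ be the constant in (11). Other constants may now depend on $J_0$, but not on $K$ or $N$.

We have $D=0$ on $\mathcal M$. By (11) and $h_1(w)\le h_1(z)+h_1(w-z)$, we have $D>0$ elsewhere. Both covariances are uniformly bounded, so (3) applies.

**The minimal loss.** Let $n=\min(K,N)$. In both classes,
$$\operatorname{Var}\sum_{i\le n}\operatorname{ReLU}(\Delta_i)\le Cn.$$
For a copula class, this is the Poincaré inequality. For an Ising class, the sum equals $\sum_{i\le n}\xi_i+(X_{n+1}-X_1)/2$, and we compare with the open chain.

Scale this committee so that $\mathbb E_0f=\beta R$. Then $\mathbb E_1f=\beta R^2$, and (1) gives $2\min\mathcal L\le\beta+C/n$.

**Part (a).** The loss is nonincreasing, so $\varepsilon^2\le2\delta+C/n_0$ from time $t_0$ on. Choose $\delta$ and $n_0$ so that
$$\sqrt{2\Lambda}\,\varepsilon\le\beta c_0/4,\qquad\varepsilon\le\beta c_0/2.$$
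Suppose that $w_k\notin\mathcal M$, and take $z$ from Lemma 6. Every gate satisfies $|s_k|\le1$ and $s_k\langle w_k,x\rangle=|\langle w_k,x\rangle|$. Hence
$$\langle P_k,w_k-z\rangle\ge R\big(h_0(w_k)-h_0(z)\big)-h_1(w_k-z)\ge c_0\|w_k-z\|,$$
so $\|P_k\|\ge c_0$. By the chain rule and (3), at almost every time at which $D(w_k)>0$,
$$\frac d{dt}D(w_k)=-\langle P_k,G_k\rangle\le-\|P_k\|\Big(\frac\beta2\|P_k\|-\sqrt{2\Lambda}\,\varepsilon\Big)\le-\frac{\beta c_0^2}4.$$
At time $t_0$, (3) gives $D(w_k)\le\varepsilon^2/\beta\le\beta c_0^2/4$. Thus $D(w_k)$ reaches zero by time $t_0+1$ and stays there. Global minimizers are constant trajectories, so they are included.

**Part (b).** By (a) and the sign property of compatible detectors, a global minimizer has the form
$$f=\sum_i\big[\alpha_i^+\operatorname{ReLU}(\Delta_i)+\alpha_i^-\operatorname{ReLU}(-\Delta_i)\big]$$
on the support of the data. Here $\alpha_i^\pm\ge0$ is the total coefficient of $\pm d_i$ over all neurons.

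As in the symmetrization argument of [MF24], average $f$ over shifts. Since $\sum_i\Delta_i=0$, the average is
$$\bar f=c\sum_i|\Delta_i|=2c\sum_i\operatorname{ReLU}(\Delta_i)$$
for some $c\ge0$. This is a committee of $N\le K$ neurons. All shifts of $f$ have the same loss, and the loss is strictly convex in the output. Optimality therefore forces $f=\bar f$ on the support of the data. Finally, $c>0$ for large $n_0$, because $f=0$ has $2\mathcal L=1>\beta+C/n_0$.

**Part (c).** The background has full support on the cube, where
$$2f=\sum_i(\alpha_i^++\alpha_i^-)(1-x_ix_{i+1})+\sum_i(\alpha_i^+-\alpha_i^-)(x_{i+1}-x_i).$$
Comparing coefficients with $2\bar f$ shows that $\alpha_i^++\alpha_i^-$ and $\alpha_i^+-\alpha_i^-$ are independent of $i$. Write $\alpha_i^\pm=\alpha^\pm$, and let $K=N$.

If $\alpha^+\alpha^-=0$, only one sign occurs, so each neuron uses at most one bond. All $N$ bonds are covered with equal weight. The neurons are then the translates of one detector.

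Otherwise, all $2N$ signed detectors occur. This is impossible for a copula target. For an Ising target, each neuron must use exactly two of them, with no overlaps. The neurons then form a perfect matching of the compatibility graph, whose components are the cycles of the map $\sigma:\pm d_i\mapsto\mp d_{i+1}$. A perfect matching takes alternate edges of each cycle, so it is invariant under $\sigma^2=S^2$. The coefficients $\alpha^\pm$ do not depend on position, so the receptive fields are invariant too. ∎

### B.7 Proof of Proposition 5

The triangle inequality and translation invariance give $h_1(w)\le\|a\|_1h_0(w)$, with equality for the constant filter. Also $\Gamma_N=\max_\omega|\hat a(\omega)|=\|a\|_1$. This proves the first statement.

For the second, by Theorem 2(a) it suffices to consider unit filters with $R(w)\to\|a\|_1$. Draw $X$ from the background, and put $U=\langle w,X\rangle$ and $U'=\langle w,SX\rangle$. Then
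$$0\le\mathbb E\big[a_0|U|+a_1|U'|-|a_0U+a_1U'|\big]\le\|a\|_1h_0(w)-h_1(w)\to0.$$
By (P2), every subsequence has a further subsequence along which $(U,U')$ converges in law, with convergence of second moments. The limit is symmetric and log-concave, has equal positive variances, and satisfies $UU'\ge0$ almost surely.

Its support is convex and symmetric. If the support had an interior point, it would contain a neighborhood of the origin, contradicting $UU'\ge0$. It therefore lies on a line through the origin, which must be $U=U'$.

Thus $\mathbb E(U-U')^2\to0$, and (P2) gives $\|w-Sw\|\to0$. Finally,
$$\operatorname{IPR}(w)\le\|w\|_\infty^2\le\frac1N+\sum_i|w_{i+1}^2-w_i^2|\le\frac1N+2\|w-Sw\|\to0.\qquad∎$$
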